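\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lap}{\lessapprox}

\begin{document}

\title{\bf The Type-I Error of Beta-Prior Bayes Factors for $2\times2$ Tables under Block-wise Optional Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
Turner, Ly and Gr\"unwald built test martingales for comparing two Bernoulli streams, and observed that the default Bayes factor for this problem is not an E-variable. We determine how unsafe such Bayes factors are. Data arrive in blocks of bounded size that contain both groups, all priors are $\mathrm{Beta}(\gamma,\gamma)$, and the null is rejected once the Bayes factor reaches $1/\alpha$. For every $\gamma>0$ we find the order, as $\alpha\to0$, of the worst-case type-I error. If all blocks have the same composition, it is $O(\alpha)$ exactly when $\gamma>1/2$. If the compositions may vary but are fixed in advance, it is $O(\alpha)$ exactly when $\gamma\ge1$. If they may depend on past outcomes, it has order $\alpha\sqrt{\log(1/\alpha)}$ for every $\gamma$. For the default $\gamma=1$ and paired data, the error is at most $(2+o(1))\alpha$, although the expectation of the stopped Bayes factor is unbounded. Raising the threshold by a constant factor, which we do not compute, gives an exact test for paired data. On compact sets of interior alternatives, its expected sample size is minimax up to a bounded number of pairs. The beta-prior test of Turner et al.\ needs more pairs, by an amount that grows at least like $\log\log(1/\alpha)$.

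\section{Introduction}
We study the frequentist error of Bayesian tests for two proportions when the analyst may stop at will. Two independent streams of binary outcomes, from groups $a$ and $b$, have success probabilities $\eta_a$ and $\eta_b$. The null hypothesis says that both equal some unknown $\theta$. \citet{TLG}, henceforth TLG, give a test martingale for this problem. Under any null distribution, it reaches $1/\alpha$ with probability at most $\alpha$. This holds for every prior on the alternative, and the composition of each block of data may be chosen after seeing the earlier blocks.

Their martingale closely resembles a Bayes factor. For paired data and independent priors, the two have the same numerator. TLG nevertheless find, by numerical calculation, that the default Bayes factor of \citet{GD} has null expectation above one. This leaves two questions. How much error control is lost by using a Bayes factor? And how much could be gained?

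\paragraph{Three Kinds of Design; Main Results}
Throughout, each block contains between $1$ and $K$ outcomes from each group. We first show that the negative finding of TLG holds very generally. With identical blocks, a null prior of infinite support, and an alternative prior not confined to the null, a Bayes factor is an E-variable for at most one sample size (Proposition~\ref{prop:rigid}). Dividing the default Bayes factor by a constant does not repair it, because its expectation under optional stopping is unbounded (Proposition~\ref{prop:unbounded}).

It does not follow that the error control is lost. Our main result, Theorem~\ref{thm:main}, gives the order of the worst-case type-I error when all priors are $\mathrm{Beta}(\gamma,\gamma)$. The error is $O(\alpha)$ for identical blocks if and only if $\gamma>1/2$. Over all prespecified sequences of blocks it is $O(\alpha)$ if and only if $\gamma\ge1$. Over outcome-dependent blocks it has order $\alpha\sqrt{\log(1/\alpha)}$. For identical blocks and $\gamma=1$, the constant is asymptotically at most $2$ (Theorem~\ref{thm:two}).

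For paired data this settles how far the expected sample size of TLG's beta-prior test can be improved as $\alpha\to0$. Its second-order term can be reduced by the Bayes factor, and no valid test reduces it further throughout a neighborhood of an interior alternative (Theorem~\ref{thm:size}).

\paragraph{Relevance}
The Gunel--Dickey Bayes factor is recommended as a default for contingency tables \citep{Jamil}, and Bayes factors are often advertised as permitting optional stopping \citep{Rouder}. Theorem~\ref{thm:main} says when this has a frequentist justification up to a constant. The answer is sensitive to choices that may look harmless. With paired data, uniform priors have such a justification, whereas Jeffreys' priors do not. Neither does $\gamma=0.18$, the value that TLG recommend for their martingale.

\paragraph{Related Work}
The type-I error of a Bayes factor test, averaged over the null prior, is always at most $\alpha$. It is controlled at each null parameter when the null is simple, or when the nuisance parameter has a group structure and receives the right Haar prior \citep{Robbins,HHG}. The $2\times2$ model has no such structure, and \citet{dHG} discuss it as a problematic case. \citet{GHK} and \citet{GGG} obtain E-variables by adapting the null prior to one fixed sample size.

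The closest mathematical precedents are the asymptotic error probabilities of repeated likelihood ratio tests \citep{Lalley,Siegmund,Hu}. From this literature we take the idea of computing a null probability under a mixture of alternatives. Those results concern a fixed null parameter and a window of sample sizes proportional to the log threshold. Here the horizon is unlimited, the bounds are uniform in the null parameter and the design, and the transitions at $\gamma=1/2$ and $\gamma=1$ come from the boundary of the parameter space. We know of no earlier bounds of this kind.

The logarithmic growth loss of TLG's martingale at fixed sample sizes is known \citep{HG,Wang}. \citet{Ramdas} establishes first-order optimal growth for general two-sample problems, and \citet{Corenflos} studies the iterated-logarithm cost of keeping expectations bounded at all stopping times. The lower bound in Theorem~\ref{thm:size} is a version of the bound of \citet{Pollak} for a simple null. What is new in that theorem is that the default Bayes factor attains the bound with error control over the whole composite null.

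\paragraph{Contents}
We next fix notation. Section~\ref{sec:evar} treats expectations of Bayes factors, Section~\ref{sec:error} their type-I error, and Section~\ref{sec:size} expected sample sizes. A conclusion follows, and the appendix contains the proofs.

\subsection{Designs, Bayes Factors and Safety}
Fix an integer $K\ge2$. Each block consists of $k_a$ outcomes from group $a$ and $k_b$ from group $b$, with $1\le k_a,k_b\le K$. A design is \emph{constant} if $(k_a,k_b)$ is the same for all blocks, and $(k_a,k_b)=(1,1)$ gives \emph{paired} data. It is \emph{prespecified} if the compositions form a deterministic sequence. It is \emph{adaptive} if each composition may be a function of the earlier blocks. Each class contains the preceding one.

Let $\cF_m$ be generated by the first $m$ blocks. At that time, group $g$ has $n_g$ outcomes, of which $u_g$ are successes. Suppressing $m$, write
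\[
n=n_a+n_b,\quad u=u_a+u_b,\quad \lambda=n_a/n,\quad \hat\theta_g=u_g/n_g,\quad \hat\theta=u/n .
\]
For $\eta=(\eta_a,\eta_b)$, the pooled success probability is $\bar\eta=\lambda\eta_a+(1-\lambda)\eta_b$. We write $P_\eta$ for the law of the data and abbreviate $P_{(\theta,\theta)}$ to $P_\theta$. An \emph{E-variable} is a nonnegative statistic with expectation at most one under every $P_\theta$.

\paragraph{Bayes Factors}
Let $W=\mathrm{Beta}(\gamma,\gamma)$, with density $w$, and put $p_W(n,u)=\int t^u(1-t)^{n-u}\,dW(t)$. Using $W^2=W\times W$ under the alternative and $W$ under the null gives
\begin{equation}\label{eq:B}
B_m=\frac{p_W(n_a,u_a)\,p_W(n_b,u_b)}{p_W(n,u)} .
\end{equation}
For $\gamma=1$ this is the Gunel--Dickey Bayes factor for fixed group sizes,
\[
B_m=\frac{n+1}{(n_a+1)(n_b+1)}\cdot\frac{\binom nu}{\binom{n_a}{u_a}\binom{n_b}{u_b}} .
\]

\paragraph{Safety and Inflation}
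For $0<\alpha<1$, let
\[
\ell=\log(1/\alpha),\qquad \tau=\tau_\alpha=\inf\{m\ge1:B_m\ge1/\alpha\}.
\]
A test that rejects at a stopping time $\sigma$ is \emph{safe at level $\alpha$} if $P_\theta(\sigma<\infty)\le\alpha$ for all $\theta$. For a class of designs, the \emph{inflation} of the Bayes factor test is
\[
\cI(\alpha)=\sup_{\text{designs}}\ \sup_{\theta\in[0,1]}\frac{P_\theta(\tau_\alpha<\infty)}{\alpha}.
\]
Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and depend only on $\gamma$ and $K$.

\section{Bayes Factors and E-Variables}\label{sec:evar}
Our first result allows priors other than beta distributions.

\begin{proposition}\label{prop:rigid}
Fix a constant design. Let the null prior $W_0$ have infinite support, and let the alternative prior $W_1$ give positive mass to $\{\eta_a\ne\eta_b\}$. Then the Bayes factor of $W_1$ against $W_0$ after $m$ blocks is an E-variable for at most one $m\ge1$.
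\end{proposition}

One might hope that the failure is by a bounded factor. If $B_m/C$ were dominated by a test martingale under each $P_\theta$, Ville's inequality would bound the inflation by $C$. This is impossible even for the default prior.

\begin{proposition}\label{prop:unbounded}
Let $\gamma=1$ and fix a constant design. For every $\theta\in(0,1)$, the supremum of $\Ex_\theta[B_\sigma]$ over bounded stopping times $\sigma$ is infinite.
\end{proposition}

\section{Type-I Error under Optional Stopping}\label{sec:error}
\subsection{The order of the inflation}

\begin{theorem}\label{thm:main}
Fix $\gamma>0$ and $K\ge2$. For all sufficiently small $\alpha$, the Bayes factor \eqref{eq:B} has $\cI(\alpha)\asymp\Psi$, where $\Psi$ is as follows.
\begin{enumerate}
\item For constant designs,
\[
\Psi=\begin{cases}1&\text{if }\gamma>1/2,\\ \log\ell&\text{if }\gamma=1/2,\\ \ell^{1/2-\gamma}&\text{if }\gamma<1/2.\end{cases}
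\]
This order holds for each constant design separately.
\item For prespecified designs,
\[
\Psi=\begin{cases}1&\text{if }\gamma\ge1,\\ \ell^{(1-\gamma)/2}(\log\ell)^{-\gamma}&\text{if }\gamma<1.\end{cases}
\]
\item For adaptive designs, $\Psi=\sqrt\ell$.
\end{enumerate}
\end{theorem}

Trivially $\cI(\alpha)\le1/\alpha$. Hence, whenever $\Psi=1$, there is a constant $C_*$ such that rejecting when $B_m\ge C_*/\alpha$ is safe at level $\alpha$ for every $\alpha\in(0,1)$. The statistic depends only on the current table, whereas TLG's martingale also depends on the order of the observations.

\paragraph{Where the Orders Come From}
Let $Q$ be the joint law of $\eta\sim W^2$ and data from $P_\eta$. Define
\[
R_m=\frac{\theta^u(1-\theta)^{n-u}}{p_W(n,u)},
\]
the ratio of posterior to prior density at $\theta$ in the null model. For every design, $dP_\theta/dQ=R_m/B_m$ on $\cF_m$. Therefore, for bounded stopping times $\sigma$,
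\begin{equation}\label{eq:change}
\Ex_\theta[B_\sigma]=\Ex_Q[R_\sigma],\qquad\text{and}\qquad
\frac{P_\theta(\tau<\infty)}{\alpha}=\Ex_Q\Bigl[\frac{R_\tau}{\alpha B_\tau};\ \tau<\infty\Bigr].
\end{equation}
Informally, $\tau$ is of order $\ell$ under $Q$. Then $R_\tau$ is of order $\sqrt\ell$ if $\hat\theta$ lies within $\ell^{-1/2}$ of $\theta$, and is negligible otherwise. So the inflation is about $\sqrt\ell$ times the prior mass of the alternatives that stop with pooled frequency near $\theta$.

For a constant design, these alternatives form a strip of width $\ell^{-1/2}$. The worst strip ends in a corner of the unit square, and its mass is $O(\ell^{-1/2})$ only when $w$ is square integrable. A prespecified design can bend the strip so that it runs along an edge, and then $w$ must be bounded. An adaptive design can steer the pooled frequency to $\theta$ for a whole rectangle of alternatives. One such design takes the block $(2,1)$ when $\hat\theta\ge1/2$ and the block $(1,2)$ otherwise.

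\subsection{The constant for the default prior}

\begin{theorem}\label{thm:two}
Let $\gamma=1$ and fix a constant design $(k_a,k_b)$. Then
\[
\limsup_{\alpha\to0}\ \sup_{\theta\in[0,1]}\frac{P_\theta(\tau_\alpha<\infty)}{\alpha}\ \le\ \frac{k_a+k_b}{\max(k_a,k_b)}\ \le\ 2 .
\]
\end{theorem}

This bound ignores the overshoot of $B_\tau$ over $1/\alpha$, and we do not claim that it is attained.

\section{How Much Sooner Can One Stop?}\label{sec:size}
Take paired data. With $\mathrm{Beta}(\gamma,\gamma)$ priors, TLG's martingale is
\begin{equation}\label{eq:S}
S_m=\frac{p_W(m,u_a)\,p_W(m,u_b)}{\prod_{j=1}^m p_{t_j}(Y_{j,a})\,p_{t_j}(Y_{j,b})},
\qquad t_j=\frac{2\gamma+\sum_{i<j}(Y_{i,a}+Y_{i,b})}{4\gamma+2(j-1)},
\end{equation}
where $Y_{j,g}$ are the outcomes and $p_t$ is the Bernoulli mass function. Let $d(\cdot\|\cdot)$ be the Bernoulli Kullback--Leibler divergence, and put
\[
\mathrm g(\eta)=d(\eta_a\|\bar\eta)+d(\eta_b\|\bar\eta),\qquad
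\phi^2(\eta)=\frac{(\eta_a-\eta_b)^2}{4\bar\eta(1-\bar\eta)} .
\]
The first is the optimal growth per pair found by TLG. The second is Pearson's mean square contingency.

\begin{theorem}\label{thm:size}
Take paired data, and let $U$ be a compact subset of $\{\eta\in(0,1)^2:\eta_a\ne\eta_b\}$ with nonempty interior. The following hold as $\alpha\to0$, with $O(1)$ terms depending only on $U$.
\begin{enumerate}
\item For $\gamma=1$, the safe test $\sigma=\inf\{m:B_m\ge C_*/\alpha\}$ satisfies
\[
\sup_{\eta\in U}\mathrm g(\eta)\,\Ex_\eta[\sigma]\le\ell+\tfrac12\log\ell+O(1).
\]
\item Every test $\sigma$ that is safe at level $\alpha$ satisfies
\[
\sup_{\eta\in U}\mathrm g(\eta)\,\Ex_\eta[\sigma]\ge\ell+\tfrac12\log\ell-O(1).
\]
\item For each fixed $\gamma>0$ and $\eta\in U$, the test $\sigma=\inf\{m:S_m\ge1/\alpha\}$ satisfies
\[
\mathrm g(\eta)\,\Ex_\eta[\sigma]\ge\ell+\tfrac12\bigl(1+\phi^2(\eta)-o(1)\bigr)\log\ell .
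\]
\end{enumerate}
\end{theorem}

The gain is asymptotic, and at ordinary levels the prior matters more. In the SWEPIS trial analyzed by TLG, with $0$ events among $1381$ women and $6$ among $1379$, the default Bayes factor is only about $0.09$.

\section{Conclusion}
For bounded blocks and a common symmetric beta prior, we have found the order of the worst-case type-I error of the $2\times2$ Bayes factor. With the default prior and a prespecified design, the Bayes factor loses only a constant factor in error control. The two freedoms of TLG's construction, arbitrary priors and outcome-dependent blocks, cannot be kept at a constant price. It remains to find the best constant for fixed $\alpha$, and to treat group sizes whose ratio is unbounded.

\begin{thebibliography}{99}\small
\bibitem[Corenflos(2026)]{Corenflos} Corenflos, A. (2026). An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874.
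\bibitem[de Heide and Gr\"unwald(2021)]{dHG} de Heide, R. and Gr\"unwald, P. (2021). Why optional stopping can be a problem for Bayesians. \emph{Psychonomic Bulletin \& Review}, 28.
\bibitem[Giuffrida et~al.(2025)]{GGG} Giuffrida, F., Garlaschelli, D. and Gr\"unwald, P. (2025). Testing maximum entropy models with e-values. arXiv:2509.01064.
\bibitem[Gr\"unwald et~al.(2019)]{GHK} Gr\"unwald, P., de Heide, R. and Koolen, W. (2019). Safe testing. arXiv:1906.07801.
\bibitem[Gunel and Dickey(1974)]{GD} Gunel, E. and Dickey, J. (1974). Bayes factors for independence in contingency tables. \emph{Biometrika}, 61.
\bibitem[Hao and Gr\"unwald(2024)]{HG} Hao, Y. and Gr\"unwald, P. (2024). E-values for exponential families: the general case. arXiv:2409.11134.
\bibitem[Hendriksen et~al.(2021)]{HHG} Hendriksen, A., de Heide, R. and Gr\"unwald, P. (2021). Optional stopping with Bayes factors: a categorization and extension of folklore results, with an application to invariant situations. \emph{Bayesian Analysis}, 16.
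\bibitem[Hu(1988)]{Hu} Hu, I. (1988). Repeated significance tests for exponential families. \emph{Annals of Statistics}, 16.
\bibitem[Jamil et~al.(2017)]{Jamil} Jamil, T., Ly, A., Morey, R., Love, J., Marsman, M. and Wagenmakers, E.-J. (2017). Default ``Gunel and Dickey'' Bayes factors for contingency tables. \emph{Behavior Research Methods}, 49.
\bibitem[Lalley(1983)]{Lalley} Lalley, S. (1983). Repeated likelihood ratio tests for curved exponential families. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 62.
\bibitem[Pollak(1978)]{Pollak} Pollak, M. (1978). Optimality and almost optimality of mixture stopping rules. \emph{Annals of Statistics}, 6.
\bibitem[Ramdas(2026)]{Ramdas} Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.
\bibitem[Robbins(1970)]{Robbins} Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41.
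\bibitem[Rouder(2014)]{Rouder} Rouder, J. (2014). Optional stopping: no problem for Bayesians. \emph{Psychonomic Bulletin \& Review}, 21.
\bibitem[Siegmund(1985)]{Siegmund} Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer.
\bibitem[Turner et~al.(2021)]{TLG} Turner, R., Ly, A. and Gr\"unwald, P. (2021). Generic E-variables for exact sequential $k$-sample tests that allow for optional stopping. arXiv:2106.02693.
\bibitem[Wang et~al.(2026)]{Wang} Wang, Y., Arnold, S., Giuffrida, F., Gr\"unwald, P. and Dickhaus, T. (2026). E-values for contingency tables revisited. arXiv:2612.04056.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}
Write $v(t)=t(1-t)$. For a constant design we sometimes use the coordinates $t=\bar\eta$ and $\delta=\eta_a-\eta_b$. This change of variables preserves area. For given $t$, the possible $\delta$ form an interval $D_t$ of length at most $1/\max(\lambda,1-\lambda)$.

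For $\gamma=1$ we have $R_m=(n+1)\binom nu\theta^u(1-\theta)^{n-u}$. With $\varphi$ the standard normal density, the local limit theorem gives
\begin{equation}\label{eq:llt}
\sqrt{v(\theta)/n}\;R_m=\varphi(Z_m)+o(1),\qquad Z_m=\frac{u-n\theta}{\sqrt{nv(\theta)}},
\end{equation}
as $n\to\infty$, uniformly in $u$ and in $\theta$ in compact subsets of $(0,1)$.

\subsection{Proofs of the Propositions}
\paragraph{Proof of Proposition~\ref{prop:rigid}}
Let $Q_0,Q_1$ be the two marginal laws of the data. Every data sequence has positive $Q_0$-probability. The expectation of the Bayes factor under $P_\theta$ is the polynomial
\[
f(\theta)=\sum_{k=0}^n\frac{Q_1(u=k)}{Q_0(u=k)}\binom nk\theta^k(1-\theta)^{n-k},
\]
and $\int f\,dW_0=1$. If $f\le1$, then $f=1$ on the infinite support of $W_0$, so $f\equiv1$. By linear independence of the Bernstein polynomials, $u$ has the same law under $Q_0$ and $Q_1$. Now
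\[
\Ex_\eta[u(u-1)]=n(n-1)\bar\eta^2-n\lambda(1-\lambda)\delta^2 .
\]
Equating this moment under the two marginal laws gives
\[
(n-1)\bigl(\Ex_{W_1}[\bar\eta^2]-\Ex_{W_0}[\theta^2]\bigr)=\lambda(1-\lambda)\Ex_{W_1}[\delta^2]>0 .
\]
Since $\lambda$ does not depend on $m$, at most one $n$ satisfies this equation. \qed

\paragraph{Proof of Proposition~\ref{prop:unbounded}}
Fix $x>0$ and integers $L,M\ge2$. Let $\sigma$ be the first of the times $m_i=M^i$, $1\le i\le L$, at which $Z_{m_i}\ge x$, and let $\sigma=m_L$ if there is none. Put
\[
\kappa_\delta=1-\lambda(1-\lambda)\delta^2/v(\theta),\qquad q_\delta=\bar\Phi(x/\sqrt{\kappa_\delta}),
\]
where $\bar\Phi$ is the standard normal tail. For $\delta\ne0$ in the interior of $D_\theta$ we have $0<\kappa_\delta<1$.

In $\Ex_Q[R_\sigma;\sigma=m_i,Z_{m_i}\ge x]$, substitute $t=\theta+z\sqrt{v(\theta)/n}$, with $n$ the sample size at $m_i$. Fix $(z,\delta)$ and let $M\to\infty$. By the central limit theorem, $(Z_{m_1},\dots,Z_{m_i})$ converges in law to independent normals with variance $\kappa_\delta$ and means $(0,\dots,0,z)$. By \eqref{eq:llt} and Fatou's lemma, the lower limit of the expectation is at least
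\[
\int_{D_\theta}(1-q_\delta)^{i-1}\int_{\mathbf R}\Ex\bigl[\varphi(z+\xi);\,z+\xi\ge x\bigr]\,dz\,d\delta
=\bar\Phi(x)\int_{D_\theta}(1-q_\delta)^{i-1}d\delta,
\]
where $\xi\sim N(0,\kappa_\delta)$. Sum over $i$, use \eqref{eq:change}, and let $L\to\infty$. This gives
\[
\sup_\sigma\Ex_\theta[B_\sigma]\ge\int_{D_\theta}\frac{\bar\Phi(x)}{\bar\Phi(x/\sqrt{\kappa_\delta})}\,d\delta .
\]
As $x\to\infty$, the integrand tends to infinity almost everywhere. \qed

\subsection{Basic Estimates}
Let $h(z,t)=|\arcsin\sqrt z-\arcsin\sqrt t|$. Both $\sqrt t$ and $\sqrt{v(t)}$ are $1$-Lipschitz for this metric, and
\begin{equation}\label{eq:h}
h^2(z,t)\le d(z\|t)\le\frac{(z-t)^2}{v(t)},\qquad |z-t|\le h(z,t)\bigl(2\sqrt{v(t)}+h(z,t)\bigr).
\end{equation}
The first inequality follows from the Bhattacharyya bound $d\ge-2\log\cos h$, and the last from $\sin^2x-\sin^2y=\sin(x+y)\sin(x-y)$. Define
\[
\omega(t,r)=r\bigl(\sqrt{v(t)}+r\bigr)^{2\gamma-1}.
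\]
In the angle $\arcsin\sqrt t$, the prior has density proportional to $v^{\gamma-1/2}$. Hence
\begin{equation}\label{eq:ball}
W\{z:h(z,t)\le r\}\lesssim\omega(t,r)\qquad(r>0).
\end{equation}
Finally, let
\[
F(n_a,n_b;\eta)=n_ad(\eta_a\|\bar\eta)+n_bd(\eta_b\|\bar\eta)=\min_t\{n_ad(\eta_a\|t)+n_bd(\eta_b\|t)\}.
\]
This function is nondecreasing and homogeneous of degree one in $(n_a,n_b)$, and $F\le n\log2$. Its value at $\eta=(\hat\theta_a,\hat\theta_b)$ is the log likelihood ratio statistic $\Lambda=\Lambda_m$. At the end of each block, $n_g\ge n/(K+1)$.

\begin{lemma}\label{lem:basic}
For every design and every $m\ge1$:
\begin{enumerate}
\item[(a)] With $\eps=n^{-1/2}$,
\[
R_m\asymp\frac{e^{-nd(\hat\theta\|\theta)}}{\omega(\hat\theta,\eps)},\qquad
B_m\asymp e^{\Lambda}\,\frac{\omega(\hat\theta_a,\eps)\,\omega(\hat\theta_b,\eps)}{\omega(\hat\theta,\eps)} .
\]
In particular $|\log B_m-\Lambda|\lesssim\log n$.
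\item[(b)] $B_m\le CB_{m-1}$. Hence, on $\{\tau<\infty\}$, we have $1\le\alpha B_\tau\le C$, and $n\ge2c_1\ell$ at time $\tau$ for a constant $0<c_1\le1$.
\item[(c)] $\Ex_Q[h^2(\eta_g,\hat\theta_g)\mid\cF_m]\lesssim1/n$.
\item[(d)] $\sqrt{F(n_a,n_b;\eta)/n}$ is $C$-Lipschitz in each $\eta_g$ for the metric $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Stirling's formula gives $\Gamma(k+\gamma)\asymp k^ke^{-k}(k+1)^{\gamma-1/2}$ for $k\ge0$. Also $(u+1)(n-u+1)/n^2\asymp(\sqrt{v(\hat\theta)}+\eps)^2$. So $p_W(n,u)\asymp\hat\theta^u(1-\hat\theta)^{n-u}\omega(\hat\theta,\eps)$. Apply this to each marginal likelihood.

(b) A success in group $g$ multiplies the Bayes factor by $\frac{u_g+\gamma}{u+\gamma}\cdot\frac{n+2\gamma}{n_g+2\gamma}$, with counts taken just before the observation. This is bounded, also within blocks. Failures are symmetric, and a block has at most $2K$ outcomes.

(c) The posterior of $\eta_g$ is a beta distribution with mean $t=(u_g+\gamma)/(n_g+2\gamma)$ and variance $v(t)/(n_g+2\gamma+1)$. Moreover $|\hat\theta_g-t|\lesssim1/n$ and $v(t)\gtrsim1/n$. Apply \eqref{eq:h} to $h(\eta_g,t)$ and $h(\hat\theta_g,t)$.

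(d) The derivative of $F/n$ with respect to $\arcsin\sqrt{\eta_a}$ is $2\lambda\sqrt{v(\eta_a)}\log\frac{\eta_a(1-\bar\eta)}{\bar\eta(1-\eta_a)}$. Its square is at most
\[
8\Bigl\{\eta_a\log^2\frac{\eta_a}{\bar\eta}+(1-\eta_a)\log^2\frac{1-\eta_a}{1-\bar\eta}\Bigr\}.
\]
Both ratios lie in $[0,K+1]$, where $z\log^2z\lesssim z\log z-z+1$. The square is thus $\lesssim d(\eta_a\|\bar\eta)\lesssim F/n$. The same holds for $\eta_b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bounds}
Exchanging successes and failures, we may assume $\theta\le1/2$. We take $\ell$ large.

\paragraph{Step 1: from error probabilities to prior masses}
For integers $i,j\ge1$, let $N=2^ic_1\ell$. Let $E_{i,j}$ be the event that $\tau<\infty$ and, at time $\tau$,
\[
N\le n<2N,\qquad (j-1)^2\le nd(\hat\theta\|\theta)+\log(\alpha B_\tau)<j^2 .
\]
These events partition $\{\tau<\infty,R_\tau>0\}$. Write $X\lap Y$ for $X\le C(ij)^CY$, and put
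\[
\eps=N^{-1/2},\qquad s=\sqrt{v(\theta)}+\eps,\qquad r=\min(\eps\sqrt\ell,\,s),\qquad\beta=\min(1,2\gamma).
\]
Then $\eps\le r\le s\lesssim1$, $r\lesssim2^{-i/2}$, and $rs^{2\gamma-1}\lesssim r^\beta$.

On $E_{i,j}$ we have $h(\hat\theta,\theta)\le j\eps$, so $\sqrt{v(\hat\theta)}+\eps$ is within a factor $1+j$ of $s$. Lemma~\ref{lem:basic}(a) gives
\[
\frac{R_\tau}{\alpha B_\tau}\lap\frac{e^{-(j-1)^2}}{\eps s^{2\gamma-1}}\quad\text{on }E_{i,j}.
\]
Let $A$ be the set of $\eta$ such that $h(\eta_g,\hat\theta_g)\le C_0\eps$, $g=a,b$, for some table that occurs at time $\tau$ on $E_{i,j}$. By Lemma~\ref{lem:basic}(c) and Markov's inequality, a large constant $C_0$ makes $Q(\eta\in A\mid\cF_\tau)\ge1/2$ on $E_{i,j}$. Hence $Q(E_{i,j})\le2W^2(A)$. We shall prove
\begin{equation}\label{eq:target}
W^2(A)\lap\eps s^{2\gamma-1}\,r^\beta\,\Psi .
\end{equation}
This implies
\begin{equation}\label{eq:slice}
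\Ex_Q\Bigl[\frac{R_\tau}{\alpha B_\tau};E_{i,j}\Bigr]\le C(ij)^Ce^{-(j-1)^2}r^\beta\,\Psi .
\end{equation}
Since $r\lesssim2^{-i/2}$, summing over $i,j$ in \eqref{eq:change} then gives $\cI(\alpha)\lesssim\Psi$.

\paragraph{Step 2: the shape of $A$}
On $E_{i,j}$, Lemma~\ref{lem:basic}(a) gives $|\Lambda-\ell|\lap\log\ell$, so $|\sqrt\Lambda-\sqrt\ell|\lap1$. By \eqref{eq:h}, $h(\hat\theta_g,\hat\theta)\le\sqrt{\Lambda/n_g}\lap\eps\sqrt\ell$. Also $\hat\theta_g\le(K+1)\hat\theta\lap s^2$, so $h(\hat\theta_g,\theta)\lap s$. Take $\eta\in A$, with the sample sizes of a table that puts it in $A$. These bounds, \eqref{eq:h} and Lemma~\ref{lem:basic}(d) yield
\begin{equation}\label{eq:shape}
h(\eta_g,\theta)\le Mr,\qquad|\bar\eta-\theta|\le M\eps s,\qquad\bigl|\sqrt{F(n_a,n_b;\eta)}-\sqrt\ell\bigr|\le M,
\end{equation}
for some $M$ with $1\le M\lap1$. The first bound implies $|\eta_g-\theta|\lap rs$.

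For a prespecified design we can use few sample sizes in \eqref{eq:shape}. Cut $[N,2N)$ into $\lceil\sqrt\ell\rceil$ equal intervals. In each interval that contains the sample size at the end of some block, choose one such block end as its \emph{representative}. Passing to the representative changes $n_a$ and $n_b$ by at most $N/\sqrt\ell$. It therefore changes $F$ by a factor $1+O(\ell^{-1/2})$, and changes $\bar\eta$ by $\lesssim\ell^{-1/2}|\eta_a-\eta_b|\lap\eps s$. After enlarging $M$, the set $A$ is thus covered by $\lceil\sqrt\ell\rceil$ or fewer sets $A_k$, each defined by \eqref{eq:shape} at one representative.

Fix this $M$, and let $J=\{z:h(z,\theta)\le Mr\}$. By \eqref{eq:ball}, $W(J)\lap rs^{2\gamma-1}\lesssim r^\beta$.

\paragraph{Step 3: adaptive designs}
For any design, $A\subset J^2$, and so
\begin{equation}\label{eq:crude}
W^2(A)\lap\eps s^{2\gamma-1}r^\beta\cdot(r/\eps).
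\end{equation}
As $r/\eps\le\sqrt\ell$, this proves \eqref{eq:target} for Part 3.

If $\theta<2M\eps s$, then $s^2\le2\theta+2\eps^2$ gives $r\le s\lap\eps$, and \eqref{eq:crude} proves \eqref{eq:target} for all three parts. We assume from now on that $\theta\ge2M\eps s$. Then $\theta\asymp s^2$, and \eqref{eq:shape} forces $\bar\eta\in[\theta/2,3\theta/2]$. By symmetry between the groups, we only count points with $\eta_a\le\eta_b$. There are two cases.
\begin{itemize}
\item \emph{Case I: $J\subset[0,7/8]$.} Since $\bar\eta\le\eta_b\le(K+1)\bar\eta$, we have $w(\eta_b)\asymp s^{2\gamma-2}$.
\item \emph{Case II: $J\not\subset[0,7/8]$.} Then $1\lap r$, and hence $1\lap\theta$ and $N\lap\ell$. The target \eqref{eq:target} reduces to $W^2(A)\lap\ell^{-1/2}\Psi$.
\end{itemize}
We compute masses in the coordinates $(\bar\eta,\eta_a)$ or $(\bar\eta,\eta_b)$, whose Jacobians are $\asymp1$.

\paragraph{Step 4: constant designs}
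Here $A$ lies in the single strip $|\bar\eta-\theta|\le M\eps s$. In Case I, its mass is $\lap\eps s\cdot s^{2\gamma-2}W(J)$, which suffices.

In Case II, cut $[0,1]$ into $\lceil\sqrt\ell\rceil$ equal intervals, with $W$-masses $w_p$. In the resulting grid on the square, the strip meets $\lap1$ cells of each row and each column. Using $2w_pw_q\le w_p^2+w_q^2$, we obtain
\begin{equation}\label{eq:squares}
W^2(A)\lap\sum_pw_p^2\asymp\ell^{-\gamma}\sum_{1\le p\le\sqrt\ell}p^{2\gamma-2}\asymp\ell^{-1/2}\Psi .
\end{equation}

\paragraph{Step 5: prespecified designs, $\gamma\ge1$}
Fix a representative and a line $\bar\eta=t$. Let $I\subset[0,t]$ be the set of values of $\eta_a$ on this line that belong to $A_k$. Along the line, $F$ is a nonnegative convex function of $x=t-\eta_a$ that vanishes at $x=0$. For two points of $I$ with $0\le x_1<x_2$, convexity and \eqref{eq:shape} give
\[
\frac{x_1}{x_2}\ge\frac{F(x_1)}{F(x_2)}\ge\frac{(\sqrt\ell-M)_+^2}{(\sqrt\ell+M)^2}\ge1-\frac{4M}{\sqrt\ell}.
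\]
Since $x_2\lap rs$, it follows that
\begin{equation}\label{eq:length}
|I|\lap rs/\sqrt\ell .
\end{equation}
This holds for every $\gamma$. Integrating over $t$ and summing over representatives shows that $A$ has area $\lap\eps s\cdot rs$. If $\gamma\ge1$, then $w\lap s^{2\gamma-2}$ on $J$, and \eqref{eq:target} follows with $\Psi=1$.

\paragraph{Step 6: prespecified designs, $\gamma<1$}
Put $\zeta=1/(\sqrt\ell\log\ell)$, so that $\Psi=\sqrt\ell\,\zeta^\gamma$. We claim that
\begin{equation}\label{eq:WI}
W(I)\lap r^\beta\zeta^\gamma .
\end{equation}
If $J\subset[\theta/2,1]$, then $w\lesssim s^{2\gamma-2}$ on $I$, and the claim follows from \eqref{eq:length} and $\ell^{-1/2}\lesssim\zeta^\gamma$.

Otherwise $s\lap r$. Suppose $I$ is nonempty. The line has $F\lesssim Nt$ by \eqref{eq:h}, and $Nt\ge1$. Thus \eqref{eq:shape} gives $\ell\lap Nt$. Along the line,
\[
-\frac{dF}{d\eta_a}=n_a\log\frac{\eta_b(1-\eta_a)}{\eta_a(1-\eta_b)}\ge n_a\log\frac t{\eta_a},
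\]
and $F$ varies over $I$ by $\lap\sqrt\ell$. Together with \eqref{eq:length}, this gives
\[
\int_I\bigl(1+\log(t/z)\bigr)\,dz\lap t/\sqrt\ell .
\]
The function $z^{\gamma-1}/(1+\log(t/z))$ is log-convex in $\log z$. For large $\ell$, its maximum on $[\zeta t,t]$ is therefore at $\zeta t$. Splitting $I$ at that point, we find
\[
W(I)\lap(\zeta t)^\gamma+\frac{(\zeta t)^{\gamma-1}}{\log\ell}\cdot\frac t{\sqrt\ell}=2(\zeta t)^\gamma\lap r^{2\gamma}\zeta^\gamma,
\]
which proves \eqref{eq:WI}.

In Case I, each $A_k$ now has mass $\lap\eps s\cdot s^{2\gamma-2}r^\beta\zeta^\gamma$. Summing over representatives proves \eqref{eq:target}.

In Case II we must show $W^2(A)\lap\zeta^\gamma$. Here $1\lap t\le3/4$, so $w(z)\lap z^{\gamma-1}$ on $[0,1-t]$. The preceding calculation, with $1-\eta_b$ and $1-t$ in place of $\eta_a$ and $t$, shows that the values of $\eta_b$ on a line in $A_k$ also have $W$-mass $\lap\zeta^\gamma$.

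Classify points by their distance $\max(\eta_a,1-\eta_b)$ from the corner $(0,1)$. Those at distance at most $\ell^{-1/2}$ have mass $\lesssim\ell^{-\gamma}\le\zeta^\gamma$. Now take a dyadic $\mu\in[\ell^{-1/2},1]$ and consider distances in $(\mu/2,\mu]$. The coordinate attaining the maximum has prior density $\lap\mu^{\gamma-1}$. These points therefore have mass $\lap\ell^{-1/2}\mu^{\gamma-1}\zeta^\gamma$ within each $A_k$.

It remains to count the $A_k$ that contain such a point. With $H$ the binary entropy,
\[
F/n=H(\bar\eta)-\lambda H(\eta_a)-(1-\lambda)H(\eta_b).
\]
By \eqref{eq:shape}, the representative must satisfy $|nH(\theta)-\ell|\lap\ell\mu\log(2/\mu)$. Since $1\lap H(\theta)$, and the intervals of Step 2 have length $\gtrsim\sqrt\ell$, there are $\lap\sqrt\ell\,\mu\log(2/\mu)$ such representatives. Summing over dyadic $\mu$ gives
\[
W^2(A)\lap\zeta^\gamma\Bigl(1+\sum_\mu\mu^\gamma\log(2/\mu)\Bigr)\lesssim\zeta^\gamma .
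\]
This completes the upper bounds. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bounds}

\begin{lemma}\label{lem:local}
Fix $\delta_0,p_0>0$. There are $c_0,T>0$, depending also on $\delta_0,p_0$, such that the following holds for large $\ell$, every design, and every $\eta$ with $|\eta_a-\eta_b|\ge\delta_0$. Each block increases $F(n_a,n_b;\eta)$ by at least $c_0$. With $P_\eta$-probability at least $1-p_0$, we have $\tau\le T\ell$ and, at time $\tau$,
\[
|F(n_a,n_b;\eta)-\ell|\le T\sqrt\ell,\qquad|\hat\theta-\bar\eta|\le T/\sqrt\ell .
\]
\end{lemma}

\begin{proof}
Constants here may depend on $\delta_0,p_0$. By Pinsker's inequality,
\[
\partial F/\partial n_g=d(\eta_g\|\bar\eta)\ge c_0:=2\delta_0^2/(K+1)^2
\]
on the segment between successive block ends. Thus $F\ge2\ell$ after $m_1=\lceil2\ell/c_0\rceil$ blocks, and then $n\ge2c_1\ell$.

Apply Kolmogorov's inequality to each stream. With probability at least $1-p_0$, we have $|u_g-n_g\eta_g|\le C\sqrt{\ell v(\eta_g)}$ for all $n_g\le Km_1$. On this event, whenever $m\le m_1$ and $n\ge2c_1\ell$, \eqref{eq:h} gives $h(\hat\theta_g,\eta_g)\lesssim\ell^{-1/2}$. Lemma~\ref{lem:basic}(a,d) then gives $|\log B_m-F|\lesssim\sqrt\ell$. Hence $\tau\le m_1$, and Lemma~\ref{lem:basic}(b) finishes the proof.
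\end{proof}

Fix $\theta\in(0,1)$. Suppose $\cS$ is a set of alternatives under each of which, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\tau\lesssim\ell\quad\text{and}\quad|\hat\theta-\theta|\lesssim\ell^{-1/2}\text{ at time }\tau .
\end{equation}
On this event, Lemma~\ref{lem:basic}(a,b) gives $R_\tau/(\alpha B_\tau)\gtrsim\sqrt\ell$. By \eqref{eq:change},
\begin{equation}\label{eq:lower}
P_\theta(\tau<\infty)/\alpha\gtrsim\sqrt\ell\;W^2(\cS).
\end{equation}
The constant depends on $\theta$, which below takes finitely many values determined by $K$.

\paragraph{Part 1}
Take $\theta=1-\lambda$, so that $\bar\eta-\theta=\lambda\eta_a-(1-\lambda)(1-\eta_b)$. Let $\cS$ consist of the points for which $\lambda\eta_a$ and $(1-\lambda)(1-\eta_b)$ lie in the same interval $[p\ell^{-1/2},(p+1)\ell^{-1/2})$, for some integer $1\le p\le c\sqrt\ell$. For small $c$, these points have $\eta_b-\eta_a\ge1/2$, and Lemma~\ref{lem:local} gives \eqref{eq:good}. As in \eqref{eq:squares}, $W^2(\cS)\asymp\ell^{-1/2}\Psi$.

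\paragraph{Part 2}
For $\gamma\ge1$, use Part 1. For $\gamma<1$, take $\theta=1/2$ and define, for $0<\rho<1$,
\[
V(\rho)=\frac{(\rho,1)}{\rho\log2+d(\frac{1+\rho}2\|\frac12)} .
\]
At $(n_a,n_b)=\ell V(\rho)$, the alternative $(0,\frac{1+\rho}2)$ has $\bar\eta=1/2$ and $F=\ell$. Both coordinates of $V$ increase as $\rho$ decreases, and the ratio of their derivatives is
\[
\frac{-\frac12\log(1-\rho^2)}{\log2+\operatorname{artanh}\rho},
\]
which tends to $1$ as $\rho\to1$. Choose $1/2<\rho_0<\rho_1<1$ such that this ratio lies in $[1/2,2]$ on $[\rho_0,\rho_1]$.

Consider the path that runs straight from the origin to $\ell V(\rho_1)$, follows $\ell V$ to $\ell V(\rho_0)$, and continues in direction $(1,1)$. Its slopes lie in $[1/2,2]$. A prespecified sequence of blocks $(1,2)$ and $(2,1)$ therefore follows it within bounded distance. Use this design, and let
\[
\cS=\bigl\{(\eta_a,\tfrac{1+\rho}2):0\le\eta_a\le\zeta,\ \rho_0\le\rho\le\rho_1\bigr\},\qquad\zeta=1/(\sqrt\ell\log\ell).
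\]
For $\eta\in\cS$, let $m_*$ be the block end nearest to $\ell V(\rho)$. At $m_*$,
\[
F=\ell+O\bigl(1+\ell\zeta\log(1/\zeta)\bigr)=\ell+O(\sqrt\ell),\qquad\bar\eta=\tfrac12+O(\ell^{-1/2}).
\]
On the event of Lemma~\ref{lem:local}, it follows that $|\tau-m_*|\lesssim\sqrt\ell$. Between these times $\lambda$ changes by $O(\ell^{-1/2})$, so \eqref{eq:good} holds. Since $W^2(\cS)\asymp\zeta^\gamma$, \eqref{eq:lower} gives the claim.

\paragraph{Part 3}
Take $\theta=1/2$ and $\cS=[0,1/4]\times[3/4,1]$. Let $X_m=u-n/2$. Choose the next block to be $(2,1)$ if $X_m\ge0$ and $(1,2)$ otherwise. For $\eta\in\cS$, the respective drifts of $X$ are
\[
2\eta_a+\eta_b-\tfrac32\le0\qquad\text{and}\qquad\eta_a+2\eta_b-\tfrac32\ge0 .
\]
The increments are at most $3/2$ in absolute value, so $X_m^2-9m/4$ is a supermartingale. Take $T$ from Lemma~\ref{lem:local} with $p_0=1/4$. Optional stopping and Markov's inequality give $X^2_{\tau\wedge\lfloor T\ell\rfloor}\le9T\ell$ with probability at least $3/4$. Thus \eqref{eq:good} holds with probability at least $1/2$. As $W^2(\cS)\asymp1$, the proof is complete. \qed

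\subsection{Proof of Theorem~\ref{thm:two}}
By compactness, it suffices to consider sequences $\alpha\to0$ and $\theta\to\theta_*$, and by symmetry we take $\theta\le1/2$. We use \eqref{eq:slice} with $\Psi=\beta=1$. If $\theta_*=0$, then $r\le s\to0$ for each $i$. By dominated convergence, $P_\theta(\tau<\infty)/\alpha\to0$.

Let $\theta_*>0$. By \eqref{eq:slice}, the events $E_{i,j}$ with $\max(i,j)>T$ contribute arbitrarily little to \eqref{eq:change} when $T$ is large, uniformly in $\alpha$. On the other events, $n\le C_T\ell$ and $|\hat\theta-\theta|\le C_T/\sqrt\ell$. There, Lemma~\ref{lem:basic}(c) shows that $\sqrt\ell\,|\bar\eta-\theta|>T'$ has uniformly small conditional probability given $\cF_\tau$ when $T'$ is large. Since \eqref{eq:change} is bounded, this part also contributes arbitrarily little.

In what remains, use $\alpha B_\tau\ge1$ and substitute $\bar\eta=\theta+z/\sqrt\ell$. The contribution is at most
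\begin{equation}\label{eq:rest}
\int_{-T'}^{T'}\int_{D_{\theta+z/\sqrt\ell}}\Ex_\eta\bigl[\ell^{-1/2}R_\tau;\ n\le C_T\ell\text{ at time }\tau\bigr]\,d\delta\,dz .
\end{equation}
The random variable in this expectation is uniformly bounded, by \eqref{eq:llt}.

Fix $z$, and fix $\delta\ne0$ in the interior of $D_{\theta_*}$. By Lemma~\ref{lem:local}, the value of $n/\ell$ at time $\tau$ converges in probability to a constant $\nu_\delta\in(0,\infty)$ that does not depend on $z$. By Kolmogorov's inequality, $u-n\bar\eta$ changes by $o_P(\sqrt\ell)$ between $\tau$ and the block end whose sample size is nearest to $\nu_\delta\ell$. The central limit theorem now shows that $\sqrt\ell(\hat\theta-\bar\eta)$, evaluated at $\tau$, converges in law to a normal variable $\xi_\delta$ whose law does not depend on $z$.

By \eqref{eq:llt}, $\ell^{-1/2}R_\tau$ converges in law to $f_\delta(z+\xi_\delta)$, where $f_\delta$ is the $N(0,v(\theta_*)/\nu_\delta)$ density. The reverse Fatou lemma bounds the upper limit of \eqref{eq:rest} by
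\[
\int_{D_{\theta_*}}\int_{\mathbf R}\Ex[f_\delta(z+\xi_\delta)]\,dz\,d\delta=|D_{\theta_*}|\le\frac1{\max(\lambda,1-\lambda)} .
\]
Let $T'\to\infty$ and then $T\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:size}}
Constants may now depend on $U$. Let $L_m$ be the log likelihood ratio of $P_\eta$ to $P_{\bar\eta}$ after $m$ pairs. Under $P_\eta$ it is a random walk with drift $\mathrm g=\mathrm g(\eta)$ and bounded increments, each at most $\log4$. By joint convexity of $d$,
\begin{equation}\label{eq:LL}
\Lambda_m-L_m=m\bigl\{d(\hat\theta_a\|\eta_a)+d(\hat\theta_b\|\eta_b)-2d(\hat\theta\|\bar\eta)\bigr\}\ge0 .
\end{equation}

\paragraph{Part 1}
Lemma~\ref{lem:basic}(a) and \eqref{eq:LL} give $L_m\le\log B_m+\frac12\log m+C+\Xi$, where
\[
\Xi=\sup_{m\ge1}\sum_g\log^+\frac1{\sqrt{v(\hat\theta_g)}+n^{-1/2}} .
\]
By Hoeffding's inequality, $\Ex_\eta[\Xi]\le C+C\sum_me^{-cm}\log(2m)$, which is bounded on $U$. Let $x=\Ex_\eta[\sigma\wedge k]$. Wald's identity, Lemma~\ref{lem:basic}(b) and Jensen's inequality give $\mathrm gx\le\ell+\frac12\log x+C$. Hence $x\lesssim\ell$, and so $\mathrm gx\le\ell+\frac12\log\ell+C$. Let $k\to\infty$.

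\paragraph{Part 2}
Choose a segment in $U$ on which $\bar\eta$ equals a constant $t$. Draw $\eta$ uniformly from it, and let $\bar P$ be the marginal law of the data. We may assume that $\Ex_\eta[\sigma]$ is bounded on the segment. By Wald's identity and the chain rule,
\[
\Ex\bigl[\mathrm g(\eta)\Ex_\eta[\sigma]\bigr]=\mathrm{KL}\bigl(\bar P|_{\cF_\sigma}\,\big\|\,P_t|_{\cF_\sigma}\bigr)+\mathrm{MI}(\eta;\cF_\sigma),
\]
where $\mathrm{MI}$ denotes mutual information. The first term is at least $\ell$, because $\bar P(\sigma<\infty)=1$ and $P_t(\sigma<\infty)\le\alpha$.

For the second term, let $m_0=\lfloor\ell/(2\log4)\rfloor$. Then $\bar P(\sigma<m_0)\le4^{m_0}\alpha\le\sqrt\alpha$. Estimate $\eta_a$ by the mean of the first $m_0$ outcomes in group $a$ if $\sigma\ge m_0$, and by $0$ otherwise. This estimator is $\cF_\sigma$-measurable and has mean squared error at most $1/m_0+\sqrt\alpha\lesssim1/\ell$. The normal law maximizes differential entropy for a given variance, so $\mathrm{MI}(\eta;\cF_\sigma)\ge\frac12\log\ell-C$.

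\paragraph{Part 3}
Let $W'=\mathrm{Beta}(2\gamma,2\gamma)$. In the null model with this prior, the posterior after $j-1$ pairs has mean $t_j$ and variance $v(t_j)/(2j-1+4\gamma)$. Its predictive probability for pair $j$ is therefore
\[
p_{t_j}(Y_{j,a})\,p_{t_j}(Y_{j,b})\Bigl(1+\frac{X_j}{2j-1+4\gamma}\Bigr),\qquad
X_j=\frac{(Y_{j,a}-t_j)(Y_{j,b}-t_j)}{v(t_j)} .
\]
Almost surely $t_j\to\bar\eta$, the $X_j$ are bounded, and their averages tend to $-\phi^2$. Summation by parts gives
\[
\sum_{j\le m}\log\Bigl(1+\frac{X_j}{2j-1+4\gamma}\Bigr)=-\tfrac12\bigl(\phi^2+o(1)\bigr)\log m .
\]
By \eqref{eq:S}, $\log S_m$ is this sum plus the log Bayes factor of $W^2$ against $W'$. By Stirling's formula, the latter is $\Lambda_m-\frac12\log m+O(1)$ almost surely. The law of the iterated logarithm and \eqref{eq:LL} give $\Lambda_m-L_m=O(\log\log m)$. Consequently
\[
\frac{L_m-\log S_m}{\log m}\to\frac{1+\phi^2}2\qquad P_\eta\text{-almost surely.}
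\]
By Theorem 1 and Section 2.2 of \citet{TLG}, $S_m$ is a nonnegative supermartingale with $S_0=1$ under every $P_\theta$. Hence $S_me^{-L_m}$ is one under $P_\eta$, and Ville's inequality shows that $\inf_{m\ge0}(L_m-\log S_m)$ is integrable. Each factor of $S_m$ is at most $4$, so $\sigma\ge\ell/\log4$. We may assume $\Ex_\eta[\sigma]<\infty$. Wald's identity and Fatou's lemma then give
\[
\mathrm g\,\Ex_\eta[\sigma]=\Ex_\eta[L_\sigma]\ge\ell+\Ex_\eta[L_\sigma-\log S_\sigma]\ge\ell+\tfrac12\bigl(1+\phi^2-o(1)\bigr)\log\ell ,
\]
as claimed. \qed

\end{document}
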